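# Lipschitz Denoisers, Early Stopping and Distribution Recovery of Diffusion Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang, Zhao and Wang (2023) learn distributions on a $d$-dimensional subspace with a diffusion model that is regularized in three ways: the denoiser is Lipschitz, its size is capped, and the sampler is stopped early. We determine exactly when the first device can replace the other two. Consider score matching over all denoisers that are $\gamma(t)$-Lipschitz at time $t$, where $\gamma$ is bounded and large enough to admit the true denoiser. Without early stopping, the generated distribution is consistent in total variation if and only if
$$\int_0^1\frac{\gamma(t)-1}{t}\,dt<\infty .$$
When $\gamma(t)-1=O(t)$, the model attains the minimax rate $n^{-2/(d+4)}$ up to logarithms, although its score error is unbounded. When the integral diverges, each training point absorbs a ball around it. A constant $\gamma>1$ already fails for ReLU networks with $O(n)$ parameters.

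## 1 Introduction

Diffusion models generate data by applying a learned denoiser at decreasing noise levels. The unconstrained minimizer of the training loss only reproduces the training set, so every statistical guarantee rests on some regularization.

Chen et al. (2023) give an end-to-end guarantee for data on an unknown $d$-dimensional subspace of $\mathbb R^D$ with a $\beta$-Lipschitz latent score. Their denoiser is a ReLU network of limited size with Lipschitz constant $\gamma=10d(1+\beta)$. Their bound on the squared score error is $\tilde O(t_0^{-1}n^{-2/(d+5)})$, where $t_0$ is the early stopping time. Balancing $t_0$ gives the total variation rate $\tilde O(n^{-1/(2(d+5))})$.

The size cap and the stopping time must be tuned to $n$ and $d$, whereas the Lipschitz constraint is a property of the true denoiser. This leads to two questions about how far the result can be improved.

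*Q1. Can the Lipschitz constraint alone give distribution recovery, with no size cap and no early stopping? At what rate?*

*Q2. How large a Lipschitz constant can be allowed?*

We let the constant depend on time and answer both. Our contributions are as follows.

- We bound the total variation error by $n^{-2/(d+4)}\log^{3/2}n$ plus the integral of $(\gamma(t)-1)/t$ over small times (Theorem 1). The estimator solves a convex problem that uses neither $d$ nor the subspace, and the bound is free of $D$.
- We prove a lower bound in terms of the same integral (Theorem 2). The two theorems give a necessary and sufficient condition for consistency, and exact rates near the threshold (Corollary 1).
- We show that, for any constant $\gamma>1$, the network class of Chen et al. fails once it has order $n$ parameters and $t_0\ll n^{-2/d}$ (Theorem 3). This holds for all approximate minimizers.

### 1.1 Related work

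The exponent $2/(d+4)$ is classical, and diffusion models are known to attain it under other regularizers. Oko et al. (2023) obtain near-minimax rates with size-limited networks and early stopping. Zhang et al. (2024) use kernel estimators and early stopping, and Wibisono et al. (2024) find the minimax rate for estimating a Lipschitz score. Dou et al. (2024) avoid early stopping for densities bounded below, through purpose-built score estimators that stay accurate at small times. The sampling guarantees in these works pass through a bound on the score error. That route is closed for our estimator.

Pidstrigach (2022) and Baptista et al. (2025) analyze memorization by the empirical score. Closest to Q2, Ye et al. (2025) show that the empirical score has Lipschitz constant of order $t^{-2}$, corresponding to $\gamma(t)\asymp1/t$, and propose Lipschitz control as a remedy. We find that the threshold lies far lower: even $\gamma(t)-1\asymp1/\log(1/t)$ is too large.

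Theorem 1 is in the spirit of tuning-free shape-constrained estimation (Cule et al., 2010). Feng et al. (2024) study score matching under a monotonicity constraint in one dimension.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a ball, and $\xi$ for a standard Gaussian vector. Positive constants $c,C$ depend only on $d$ and the constants in Assumptions 2 and 3, unless stated otherwise. Bounds involving rates in $n$ are asserted for $n\ge C$.

## 2 Preliminaries

**Forward and backward processes.** The forward process has $X_t\mid X_0\sim\mathsf N(\alpha(t)X_0,h(t)I)$, with $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. A *denoiser* $G(x,t)$ defines the score estimate $s(x,t)=(G(x,t)-x)/h(t)$ and the backward process
$$dX^\leftarrow_r=\big[\tfrac12X^\leftarrow_r+s(X^\leftarrow_r,T-r)\big]dr+dW_r,\qquad X^\leftarrow_0\sim\mathsf N(0,I).\tag{1}$$
Stopping at time $t_0$ means returning $X^\leftarrow_{T-t_0}$. We simulate (1) exactly, and take $n\ge3$ and $T\ge\log n$.

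**Score matching.** Given i.i.d. data $x_1,\dots,x_n$, the loss is
$$\hat{\mathcal L}(G)=\int_{t_0}^T\frac{\hat\ell_t(G)}{h(t)^2}\,dt,\qquad\hat\ell_t(G)=\frac1n\sum_{i=1}^n\mathbb E\big\|G(\alpha x_i+\sqrt h\,\xi,t)-\alpha x_i\big\|^2 .$$
This is the loss of Chen et al. multiplied by $T-t_0$.

Let $\hat P_t$, with density $\hat p_t$, be the forward marginal started from the empirical measure $\hat P_0$. We use three standard facts, valid in any dimension $k$. First (Vincent, 2011), for some $c_t\ge0$ independent of $G$,
$$h^{-2}\hat\ell_t(G)=\|s(\cdot,t)-\nabla\log\hat p_t\|_{L^2(\hat P_t)}^2+c_t.\tag{2}$$

Second, suppose that $s(0,t)$ and the Lipschitz constant of $s(\cdot,t)$ are bounded on $[t_0,T]$. By Girsanov's theorem (Song et al., 2021), the output law $Q$ satisfies
$$\mathsf{KL}(\hat P_{t_0}\|Q)\le\frac{e^{-T}}n\sum_i\|x_i\|^2+ke^{-2T}+\frac12\int_{t_0}^T\|s(\cdot,t)-\nabla\log\hat p_t\|^2_{L^2(\hat P_t)}dt.\tag{3}$$
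The first two terms bound $\mathsf{KL}(\hat P_T\|\mathsf N(0,I_k))$, by convexity.

Third (Lyu, 2009), for the forward marginals $P_t$ of a sub-Gaussian law,
$$\frac{d}{dt}\mathsf{KL}(\hat P_t\|P_t)=-\frac12\|\nabla\log p_t-\nabla\log\hat p_t\|^2_{L^2(\hat P_t)}.\tag{4}$$

## 3 Denoiser decomposition

We adopt the model of Chen et al. From now on, $P_t$ and $\hat P_t$ denote forward marginals in the latent space $\mathbb R^d$.

**Assumption 1.** The data are $x_i=Az_i$, where $A\in\mathbb R^{D\times d}$ has orthonormal columns and $z_i$ has law $P$ with density $p$.

**Assumption 2.** The density $p$ is positive and $C^2$, and $p(z)\le C_1(2\pi)^{-d/2}e^{-C_2\|z\|^2/2}$.

**Assumption 3.** The score $\nabla\log p_t$ is $\beta$-Lipschitz for every $t\ge0$.

Chen et al. impose the tail bound only outside a ball. This is equivalent up to constants, because Assumption 3 forces $p\le(\beta/2\pi)^{d/2}$.

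A *schedule* is a bounded measurable function $\gamma:(0,\infty)\to[1,\infty)$. Our estimator $\hat G(\cdot,t)$ minimizes $\hat\ell_t$ over all $\gamma(t)$-Lipschitz maps $\mathbb R^D\to\mathbb R^D$. It therefore minimizes $\hat{\mathcal L}$ for every $t_0$ at once. Let $\mathcal K$ be the convex hull of $z_1,\dots,z_n$.

**Lemma 1.** *The minimizer exists, is unique, and has the form $\hat G(x,t)=A\hat f(A^\top x,t)$. Here $\hat f(\cdot,t)$ solves the same problem for the latent data and takes values in $\alpha(t)\mathcal K$. The output of (1) at time $t_0$ is $AZ+Z_\perp$, where $Z$ is generated by $\hat f$ in $\mathbb R^d$. The vector $Z_\perp$ is an independent centered Gaussian, orthogonal to the subspace, with covariance at most $2t_0I$.*

The proof is in Appendix A. Thus $\hat G$ is also the minimizer over the encoder-decoder class $\{Vf(V^\top x,t)\}$ of Chen et al. when $f$ is restricted only by its Lipschitz constant in space. It remains to study the law of $Z$, which we denote by $Q_{t_0}$.

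**Example 1.** The true latent denoiser is $g(z,t)=z+h(t)\nabla\log p_t(z)$, which is $(1+\beta h(t))$-Lipschitz. Its Jacobian is a positive multiple of a posterior covariance. If $p$ is log-concave, the Jacobian lies between $0$ and $I$, so $g(\cdot,t)$ is $1$-Lipschitz.

We call a schedule *admissible* if $g(\cdot,t)$ is $\gamma(t)$-Lipschitz for all $t$.

## 4 Distribution estimation

Define
$$\Lambda(a,b)=\int_a^b\frac{\gamma(t)-1}{h(t)}\,dt,\qquad t_n=n^{-2/(d+4)}\log n,\qquad\mathcal R_n=\mathbb E\sup_{0<t\le t_n}\mathsf{TV}(Q_t,P).$$
The time $t_n$ appears only in the analysis. The risk $\mathcal R_n$ is small when the sampler is accurate however late it is stopped.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\gamma$ is admissible. For every $t_0\in(0,t_n]$,*
$$\mathbb E\sup_{t_0\le t\le t_n}\mathsf{TV}(Q_t,P)\le C\Big(n^{-\frac2{d+4}}\log^{3/2}n+\Lambda(t_0,t_n)\Big),$$
*where $C$ does not depend on $\gamma$, $D$, $T$ or $t_0$. In particular, $\gamma=1+\beta h$ gives $\mathcal R_n\le Cn^{-2/(d+4)}\log^{3/2}n$.*

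The usual construction shows that the exponent is optimal, even with Assumption 3 imposed at all times.

**Proposition 1.** *Let $\beta>1$, $C_1\ge2$ and $C_2\le1$. Every estimator has expected total variation error at least $cn^{-2/(d+4)}$ for some $P$ satisfying Assumptions 2 and 3.*

Both proofs are in Appendix B. We note four consequences.

**No tuning.** The schedule $\gamma=1+h\log n$ is admissible once $n\ge e^\beta$. It gives $\mathcal R_n\le Cn^{-2/(d+4)}\log^2n$ without knowledge of $\beta$, $d$ or $A$.

**Nonexpansive denoisers.** If $p$ is also log-concave, then $\gamma\equiv1$ is admissible and $\Lambda=0$. Score matching over all nonexpansive maps is then minimax optimal up to logarithms.

**The score error still diverges.** As $t\to0$, the true denoiser evaluated along the forward process converges in $L^2$ to the clean point, while $\hat f$ stays in $\alpha\mathcal K$. Hence, for every training set, the latent score estimate $\hat s$ satisfies
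$$\liminf_{t_0\to0}\ t_0\int_{t_0}^T\|\hat s(\cdot,t)-\nabla\log p_t\|^2_{L^2(P_t)}dt\ \ge\ \mathbb E_{z\sim P}\operatorname{dist}(z,\mathcal K)^2>0.$$
So the factor $1/t_0$ in the score bound of Chen et al. is real for this estimator. It forces no tradeoff in the distribution error.

**Approximate minimizers.** Let $f$ be a latent denoiser that obeys the schedule, has $f(0,\cdot)$ bounded, and has loss within $\varepsilon$ of the minimum. Then Theorem 1 holds for $f$ with an extra term $C\sqrt\varepsilon$.

## 5 Lower bounds

### 5.1 The threshold

Let $\delta_i=\min_{j\ne i}\|z_i-z_j\|$. Let $U$ be the union of the disjoint open balls $B(z_i,\delta_i/4)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\gamma\le\bar\gamma$ be any schedule.*

**1)** *With constants that may also depend on $\bar\gamma$,*
$$\mathcal R_n\ge c\min\{1,\Lambda(0,n^{-30})\}-C/n.$$

**2)** *Suppose $\Lambda(0,1)=\infty$. Then for every $n$, almost surely, a latent backward path with a limit point in $B(z_i,\delta_i/4)$ as $t_0\to0$ converges to $z_i$. Each $z_i$ is the limit with positive probability. Moreover,*
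$$\liminf_{t_0\to0}\mathsf{TV}(Q_{t_0},P)\ge P(U)\qquad\text{and}\qquad\liminf_{n\to\infty}\mathbb E\,P(U)\ge4^{-d}.$$

The proof is in Appendix C.1. Since $h(t)\asymp t$ on $(0,1]$, Theorems 1 and 2 give the following.

**Corollary 1.** *For a fixed admissible schedule, $\mathcal R_n\to0$ if and only if $\int_0^1(\gamma(t)-1)\,dt/t<\infty$. For $\gamma(t)=1+\beta h(t)+\log^{-a}(2+1/t)$, with constants depending also on $a$,*
$$\mathcal R_n\asymp(\log n)^{1-a}\ \text{ if }a>1,\qquad\mathcal R_n\asymp1\ \text{ if }0\le a\le1.$$

### 5.2 Finite networks

Theorem 2 concerns exact minimizers at very small times. For constant $\gamma>1$, the failure needs neither.

The class $\mathcal S_{\rm NN}$ of Chen et al. consists of denoisers $Vf(V^\top x,t)$, where $V\in\mathbb R^{D\times d}$ has orthonormal columns and $f$ is a ReLU network. The network has depth at most $L$, width at most $M$, and at most $J$ nonzero parameters, each of magnitude at most $\kappa$. It is bounded by $K$, $\gamma$-Lipschitz in space, and $\gamma_{\rm time}$-Lipschitz in time.

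**Theorem 3.** *Suppose Assumptions 1–3 hold. Fix $\gamma>1$, and let the constants depend on $\gamma$. Suppose that*
$$L\ge C,\quad M,J\ge Cn,\quad K,\kappa,\gamma_{\rm time}\ge C\sqrt{\log n},\quad T\ge2+\log D,\quad 0<t_0\le c'n^{-2/d}.$$
*With probability at least $0.9$ over the data, every $(V,f)\in\mathcal S_{\rm NN}$ with loss at most $\inf_{\mathcal S_{\rm NN}}\hat{\mathcal L}+1$ has an output $X$ satisfying*
$$\mathbb P\Big(\min_i\|V^\top(X-\alpha(t_0)x_i)\|\le\sqrt{2dt_0}\Big)\ge c.$$
*Consequently, for every orthogonal $O$, the law of $(VO)^\top X$ is at total variation distance at least $c/2$ from $P_{t_0}$.*

The proof is in Appendix C.2. Chen et al. take $J\ll n$, so their theorem is unaffected. Theorem 3 shows that, within their class, the size cap and early stopping cannot both be removed.

## 6 Proof sketch of main results

### 6.1 Proof sketch of Theorem 1

For $t\ge t_n$, the minimizer is at least as close to the empirical score as the true score is. So $Q_{t_n}$ is close to the kernel estimate $\hat P_{t_n}$, and hence to $P$. The difficulty is to show that the remaining time does little damage.

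At noise variance $u$, the learned score is monotone up to a term $(\gamma-1)/u$. It can lower the training loss only by pointing toward the training points at distance $\sqrt u$. Monotonicity propagates this inward flux along rays to a distance of about $\sqrt{t_n}$. At that distance the contributions of different training points nearly cancel.

This bounds the score in the bulk of $P$ by about $\sqrt{t_n/u}+(\gamma-1)/u$. The first term is integrable but not square integrable. We therefore conclude with an $L^1$ estimate for the Kolmogorov equation in place of Girsanov's theorem.

### 6.2 Proof sketch of Theorems 2 and 3

A comparison based on Kirszbraun's extension theorem shows that the minimizer is nearly constant within distance about $(\gamma-1)\delta_i/\gamma$ of $z_i$. A $\gamma$-Lipschitz map needs distance of order $\delta_i$ to make up this displacement. So the drift points inward on a ball whose radius does not shrink as $\gamma\to1$, with strength of order $(\gamma-1)/t$. The ball collapses when this strength is not integrable.

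For Theorem 3, we construct one network whose loss is within a constant of the unconstrained minimum. By (3), every near-minimizer then puts constant mass near the training points.

## 7 Conclusion and discussion

A Lipschitz constraint can replace both the size cap and early stopping exactly when $(\gamma(t)-1)/t$ is integrable at zero. With $\gamma(t)-1=O(t)$ it gives the optimal rate up to logarithms.

**Scope.** Our constants depend on the intrinsic dimension. We do not address discretization or the cost of optimization.

**Size of the failure.** Above the threshold we prove an asymptotic error of at least $4^{-d}$. We do not know whether the limiting output is always entirely singular.

## A Omitted proofs in Section 3

### A.1 Proof of Lemma 1

The $\gamma(t)$-Lipschitz maps form a closed convex subset of $L^2$ of the ambient empirical marginal, which has a positive density. By (2), the minimizer is a Hilbert space projection, so it exists and is unique.

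Let $\Pi$ be the projection onto $\alpha A\mathcal K$. The map
$$x\mapsto\Pi\,\mathbb E\,\hat G\big(AA^\top x+\sqrt h\,(I-AA^\top)\xi,\ t\big)$$
is $\gamma(t)$-Lipschitz. By Jensen's inequality and the nonexpansiveness of $\Pi$, its loss is no larger than that of $\hat G$. It therefore equals $\hat G$. The ambient loss of $Af(A^\top\cdot)$ is the latent loss of $f$, which identifies $\hat f$. Uniqueness and the Arzelà–Ascoli theorem make $\hat f$ continuous in the data, in $t$ and in the value $\gamma(t)$, so it is measurable.

Equation (1) now splits into independent latent and orthogonal parts. The orthogonal drift is $(\frac12-\frac1h)x$. Solving this linear equation gives the variance $(u+u^2/(e^T-1)^2)/(1+u)\le2t_0$, where $u=e^{t_0}-1$. ∎

### A.2 Elementary bounds and a change of variables

The score of $p$ has mean zero and is $\beta$-Lipschitz. Also, $p\ge c$ somewhere in a fixed ball. It follows that
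$$\|\nabla\log p(z)\|\le C(1+\|z\|),\qquad ce^{-C\|z\|^2}\le p(z)\le Ce^{-c\|z\|^2},\qquad\int\frac{\|\nabla p\|^2}p+\int|\Delta p|\le C.\tag{5}$$
The two-sided density bound passes to $p_t$, uniformly for $t\le1$.

Put $u=e^t-1$ and define
$$F_u(y)=\frac{\hat f(\alpha y,t)}\alpha,\qquad s_u(y)=\frac{F_u(y)-y}u,\qquad\lambda(u)=\gamma(t)-1,\qquad b(u)=\frac{\lambda(u)}u .$$
Then $F_u$ takes values in $\mathcal K$ and minimizes $\sum_i\mathbb E\|F(z_i+\sqrt u\,\xi)-z_i\|^2$ over $(1+\lambda(u))$-Lipschitz maps. In particular,
$$\langle s_u(x)-s_u(y),x-y\rangle\le b(u)\|x-y\|^2.\tag{6}$$
Since $du/u=dt/h$, integrals of $b$ are the corresponding values of $\Lambda$.

Let $Y_u$ be the latent output at time $t$ divided by $\alpha(t)$, and let $\tilde Q_u$ be its law. By Itô's formula, for $u<v$,
$$Y_u=Y_v+\int_u^vs_w(Y_w)\,dw+B_v-B_u.\tag{7}$$
Here $B$ is a Brownian motion with $B_0=0$, and $(B_w)_{w\le v}$ is independent of $Y_v$. By (5), dilating $P$ by $\alpha(t)$ moves it by at most $Ct$ in total variation. Hence
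$$|\mathsf{TV}(Q_t,P)-\mathsf{TV}(\tilde Q_u,P)|\le Ct.\tag{8}$$

## B Omitted proofs in Section 4

### B.1 Proof of Theorem 1

Let $\tau=e^{t_n}-1\asymp t_n$.

**Lemma 2.** $\mathbb E\,\mathsf{TV}(\tilde Q_\tau,P)\le C\tau$.

*Proof.* By admissibility and (2), $\hat s$ is at least as close to $\nabla\log\hat p_t$ in $L^2(\hat P_t)$ as $\nabla\log p_t$ is. So (3) and (4) give
$$\mathbb E\,\mathsf{KL}(\hat P_{t_n}\|Q_{t_n})\le C/n+\mathbb E\,\mathsf{KL}(\hat P_{t_n}\|P_{t_n}).$$
Write the last divergence as the integral of $\hat p_t\log(\hat p_t/p_t)-\hat p_t+p_t$ at $t=t_n$.

On $B(0,C\sqrt{\log n})$, bound the integrand by $(\hat p_t-p_t)^2/p_t$. Its mean is at most $(2\pi h)^{-d/2}/n$.

Outside this ball, (5) bounds the integrand by $C(\log n+\|z\|^2)\hat p_t+p_t$. The mean of this integrates to at most $1/n$. Therefore
$$\mathbb E\,\mathsf{KL}(\hat P_{t_n}\|P_{t_n})\le\frac{C(\log n)^{d/2}}{n\,t_n^{d/2}}=Cn^{-4/(d+4)}.$$
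Two applications of Pinsker's inequality give $\mathbb E\,\mathsf{TV}(Q_{t_n},P_{t_n})\le C\tau$. After rescaling, this distance is $\mathsf{TV}(\tilde Q_\tau,P*\mathsf N(0,\tau I))$. Finally, $\mathsf{TV}(P*\mathsf N(0,\tau I),P)\le\frac\tau4\int|\Delta p|$. ∎

We next define the bulk of $P$. Choose $\ell=C\sqrt{\log n}$ so that $\mathbb E[\|\xi\|^2\mathbf 1\{\|\xi\|>\ell\}]\le1/n$, and set
$$\rho=\ell\sqrt\tau,\qquad\theta=n^{-3/(d+4)},\qquad\pi=(p-\theta)_+,\qquad\Omega=\{p\ge\theta/2\},\qquad\|s\|_\Omega^2=\int_\Omega\|s\|^2p.$$
By (5), $\Omega\subset B(0,C\ell)$ and $\int(p-\pi)\le C\theta\ell^d+1/n\le C\tau$. Since $\rho\ell\to0$, (5) also gives
$$\tfrac12\le p(y)/p(x)\le2\qquad\text{for }x\in\Omega,\ \|y-x\|\le5\rho.\tag{9}$$

**Lemma 3.** *There are an event $\mathcal G$ of probability at least $1-1/n$ and a function $\eta\ge0$ of the data, with $\mathbb E\eta\le C\rho$, such that on $\mathcal G$,*
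$$\|s_u\|_\Omega\le C\big(\eta/\sqrt u+b(u)\big)\qquad\text{for all }u\in(0,\tau].$$

*Proof.* Let $\mathcal G$ be the event that
$$\hat P_0\big(B(x-3\rho e,\rho)\big)\ge c\,p(x)\rho^d\qquad\text{for all }x\in\Omega\text{ and all unit vectors }e.$$
Each such ball contains a cube of a fixed grid of side $\rho/\sqrt d$. By (9), the expected number of data points in that cube is at least $cn\,p(x)\rho^d\ge cn^{1/(d+4)}$. At most $Cn$ cubes are involved. Chernoff's bound therefore gives $\mathbb P(\mathcal G)\ge1-1/n$.

Fix $u$, and write $s=s_u$ and $b=b(u)$. Let $\hat{\mathbb E}$ average over independent $z\sim\hat P_0$ and $\xi$. Let $\mu$ be the law of $z+\sqrt u\,\xi$, and put $S=\|s\|_{L^2(\mu)}$.

• **From the data to the bulk.** We use the standard local boundedness argument for monotone maps (see Alberti and Ambrosio, 1999). Let $x\in\Omega$ with $s(x)\ne0$, and put $e=s(x)/\|s(x)\|$. Every $y\in B(x-3\rho e,2\rho)$ has $\langle e,x-y\rangle\ge\rho$ and $\|x-y\|\le5\rho$. So (6) gives
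$$\|s(x)\|\le5\|s(y)\|+25b\rho.$$
On $\mathcal G$, this ball has $\mu$-mass at least $c\,p(x)\rho^d$, because $\sqrt u\,\ell\le\rho$. Squaring and averaging over $y$ gives
$$p(x)\|s(x)\|^2\le C\rho^{-d}\int_{B(x,5\rho)}\|s\|^2d\mu+Cb^2\rho^2p(x).$$
Integrating over $\Omega$ yields
$$\|s\|_\Omega\le C(S+b).\tag{10}$$

• **Comparison with the identity.** The identity map is feasible, so $\hat{\mathbb E}\|us(z+\sqrt u\,\xi)+\sqrt u\,\xi\|^2\le ud$. Expanding the square gives
$$\sqrt u\,S^2\le-2\,\hat{\mathbb E}\langle\xi,s(z+\sqrt u\,\xi)\rangle.\tag{11}$$
Let $\chi=\pi/p\in[0,1]$ and $\omega=\chi(z)\mathbf 1\{\|\xi\|\le\ell\}$. Split the expectation in (11) with weights $\omega$ and $1-\omega$. By Cauchy–Schwarz, the second part has absolute value at most $\sqrt m\,S$, where
$$m=\hat{\mathbb E}\big[(1-\omega)\|\xi\|^2\big],\qquad\mathbb Em\le d\int(p-\pi)+\frac1n\le C\tau.$$

• **Moving the flux outward.** Let $\zeta$ be uniform on the shell $\mathcal A=\{\rho\le\|y\|\le2\rho\}$, with the same direction as $\xi$ and an independent norm. If $\|\xi\|\le\ell$, then $z+\zeta$ lies beyond $z+\sqrt u\,\xi$ on the same ray from $z$. So (6) gives
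$$-\langle\xi,s(z+\sqrt u\,\xi)\rangle\le\|\xi\|\Big(-\Big\langle\frac\zeta{\|\zeta\|},s(z+\zeta)\Big\rangle+2b\rho\Big).$$
Define
$$k(y)=\frac y{\|y\|}\,\frac{\mathbf 1_{\mathcal A}(y)}{\operatorname{vol}\mathcal A},\qquad H(x)=\frac1n\sum_i\chi(z_i)k(x-z_i),\qquad w^2=\int_\Omega\frac{\|H\|^2}p.$$
By (9), $H$ vanishes outside $\Omega$. Since $\|\xi\|$ is independent of $\zeta$,
$$-\hat{\mathbb E}\big[\omega\langle\xi,s(z+\sqrt u\,\xi)\rangle\big]\le\sqrt d\Big(\Big|\int\langle H,s\rangle\Big|+2b\rho\Big)\le\sqrt d\,\big(w\|s\|_\Omega+2b\rho\big).\tag{12}$$

• **Cancellation.** We have $\mathbb EH=k*\pi$, with $\int k=0$ and $\|\nabla\pi\|\le\|\nabla p\|$. For $x\in\Omega$, (5) and (9) give
$$\|\mathbb EH(x)\|\le C\rho(1+\|x\|)p(x),\qquad\mathbb E\|H(x)-\mathbb EH(x)\|^2\le\frac{Cp(x)}{n\rho^d}.$$
Hence $\mathbb Ew^2\le C\rho^2+C\ell^d/(n\rho^d)\le C\rho^2$.

• **Putting the bounds together.** Set $\eta=\rho+\sqrt m+w$. It does not depend on $u$, and $\mathbb E\eta\le C\rho$. By (10)–(12),
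$$\sqrt u\,S^2\le C\eta(S+b).$$
So either $S\le b$ or $S\le2C\eta/\sqrt u$. Applying (10) once more proves the lemma. ∎

**Lemma 4.** *For $0<u_0\le\tau$,*
$$\mathsf{TV}(\tilde Q_{u_0},P)\le\mathsf{TV}(\tilde Q_\tau,P)+C\tau+C\int_{u_0}^\tau\big(b(u)+\|s_u\|_\Omega\big)\,du.$$

*Proof.* Take a smooth, compactly supported $\varphi$ with values in $[0,1]$. Let $\Phi_u(y)=\mathbb E[\varphi(Y_{u_0})\mid Y_u=y]\in[0,1]$. Suppose first that $s$ is smooth, so that $\partial_u\Phi=\frac12\Delta\Phi+\langle s_u,\nabla\Phi\rangle$.

The function $\pi$ is Lipschitz with compact support in $\Omega$. By convexity of $(\cdot)_+$ (Kato's inequality), $\Delta\pi\ge-|\Delta p|$ as distributions. By (6), $\operatorname{div}s_u\le d\,b(u)$. Integrating by parts,
$$\frac d{du}\int\Phi_u\pi=\int\Phi_u\Big(\tfrac12\Delta\pi-\pi\operatorname{div}s_u-\langle s_u,\nabla\pi\rangle\Big)\ge-\frac12\int|\Delta p|-d\,b(u)-\int\|s_u\|\,\|\nabla\pi\|.$$
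The integrated form of this inequality extends to our drift by mollifying in $(u,y)$. Indeed, the drift is uniformly Lipschitz in $y$ on $[u_0,\tau]$, and mollification preserves (6) with $b$ mollified.

By Cauchy–Schwarz and (5), the last term is at most $C\|s_u\|_\Omega$. At the two endpoints,
$$\int\varphi\,d\tilde Q_{u_0}\ge\int\Phi_\tau\pi-\mathsf{TV}(\tilde Q_\tau,P),\qquad\int\Phi_{u_0}\pi\ge\int\varphi\,p-C\tau.$$
Combine these bounds and take the supremum over $\varphi$. ∎

Lemmas 3 and 4 and (8) give, on $\mathcal G$,
$$\sup_{t_0\le t\le t_n}\mathsf{TV}(Q_t,P)\le\mathsf{TV}(\tilde Q_\tau,P)+C\big(\tau+\eta\sqrt\tau+\Lambda(t_0,t_n)\big).$$
Take expectations, using Lemma 2 and $\mathbb E\eta\sqrt\tau\le C\ell\tau\le Cn^{-2/(d+4)}\log^{3/2}n$. The bound on $\mathcal R_n$ follows by letting $t_0\downarrow0$. ∎

For an $\varepsilon$-approximate minimizer, the first display in the proof of Lemma 2 gains a term $\varepsilon/2$. The bound on $S^2$ from (11) gains a term $\varepsilon(u)\ge0$ with $\int\varepsilon(u)\,du\le\varepsilon$. This adds $C\sqrt{\varepsilon(u)}$ in Lemma 3, and $C\sqrt\varepsilon$ in total.

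### B.2 Proof of Proposition 1

Let $\phi$ be the standard Gaussian density and $r=n^{-1/(d+4)}$. Let $\psi\not\equiv0$ be smooth and supported in the unit cube, with $\int\psi=0$. Choose order $r^{-d}$ disjoint cubes of side $r$ in $[0,1]^d$, with corners $a_j$. For signs $\nu_j$, put
$$p^\nu(z)=\phi(z)+\epsilon r^2\sum_j\nu_j\,\psi\big((z-a_j)/r\big).$$
The function $q=p^\nu/\phi-1$ has $C^2$ norm at most $C\epsilon$. So does $p^\nu_t/\phi-1=\mathbb E\,q(\alpha\,\cdot+\sqrt h\,\xi)$. Thus $\|\nabla^2\log p^\nu_t+I\|_{\rm op}\le C\epsilon$ for all $t$, and both assumptions hold for small $\epsilon$.

Flipping one sign changes the density by order $\epsilon r^{d+2}$ in $L^1$, at a $\chi^2$ divergence of at most $C\epsilon^2r^{d+4}=C\epsilon^2/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $cr^2$. ∎

## C Omitted proofs in Section 5

### C.1 Proof of Theorem 2

Constants here may depend on $\bar\gamma$. The data points are almost surely distinct. Put
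$$N=\max\{n,\ \operatorname{diam}\mathcal K,\ \max_i1/\delta_i\},\qquad u_*=c_*N^{-8},\qquad c_1=1/(26\bar\gamma),$$
where $c_*$ is a sufficiently small constant.

**Lemma 5.** *For $u\le u_*$ and $\|y-z_i\|\le0.26\,\delta_i$,*
$$\|F_u(y)-z_i\|\le\big(1-c_1\lambda(u)\big)\|y-z_i\|+CNu^{1/4}.$$

*Proof.* Write $F=F_u$, $\sigma=\sqrt u$, $\gamma=1+\lambda$ and $r=\|y-z_i\|$. Comparison with the identity gives $\mathbb E\|F(z_j+\sigma\xi)-z_j\|^2\le ndu$ for each $j$. Hence
$$\epsilon:=\max_j\|F(z_j)-z_j\|\le C\sqrt{Nu}.$$
If $\lambda<u^{1/4}$, the claim follows from $\|F(y)-z_i\|\le\epsilon+(1+\lambda)r$ and $r\le N$. So assume $\lambda\ge u^{1/4}$. Then $\epsilon\le0.1\lambda\delta_i$, by the choice of $u_*$.

• **A competitor.** Let $a=0.3\lambda\delta_i/\gamma$. Define $F'=z_i$ on $B(z_i,a)$, and $F'=F$ on $\bigcup_{j\ne i}B(z_j,a)$. These two sets are disjoint. For $x\in B(z_i,a)$ and $x'\in B(z_j,a)$,
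$$\|F'(x')-F'(x)\|\le\gamma a+\epsilon+\|z_j-z_i\|\le\gamma\big(\|z_j-z_i\|-2a\big)\le\gamma\|x'-x\|,$$
because $3\gamma a+\epsilon\le\lambda\delta_i$. So $F'$ is $\gamma$-Lipschitz on its domain.

By Kirszbraun's theorem, $F'$ extends to $\mathbb R^d$ with the same Lipschitz constant. Project the extension onto $\mathcal K$, which leaves the prescribed values unchanged. Comparing the losses of $F$ and $F'$ gives
$$\mathbb E\|F(z_i+\sigma\xi)-z_i\|^2\le N^3\,\mathbb P(\|\xi\|>q)\le CN^3e^{-0.45q^2},\tag{13}$$
where $q=a/\sigma\ge cu^{-1/4}/N\ge u^{-1/8}$.

• **The minimizer is flat near $z_i$.** Suppose that $\|F(x)-z_i\|>\sigma$ at some $x\in B(z_i,0.9a)$. Then $\|F-z_i\|\ge\sigma/2$ on $B(x,\sigma/(2\gamma))$. The left side of (13) is then at least $cu\,e^{-(0.9q+1)^2/2}$. This forces
$$e^{0.04q^2}\le CN^3/u\le Cu^{-2}\le Cq^{16},$$
which is false for small $c_*$, since $q\ge c_*^{-1/8}$. So $\|F-z_i\|\le\sigma$ on $B(z_i,0.9a)$.

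• **Propagation.** By the Lipschitz bound, for $r\le0.26\,\delta_i$,
$$\|F(y)-z_i\|\le\sigma+\gamma(r-0.9a)_+=\sigma+\big(r+\lambda(r-0.27\delta_i)\big)_+\le\sigma+(1-\lambda/26)_+\,r.$$
This implies the claim. ∎

Let $\mathcal B_v=\{\|B_u\|\le u^{1/4}\text{ for all }u\le v\}$. A union bound over dyadic intervals gives $\mathbb P(\mathcal B_v)\ge1-Cv$.

**Lemma 6.** *Let $v\le u_*$. Suppose that $\mathcal B_v$ holds and $\|Y_v-z_i\|\le\delta_i/4$. Then for all $u\le v$,*
$$\|Y_u-z_i\|\le\exp\Big(-c_1\int_u^vb\Big)\|Y_v-z_i\|+CNv^{1/4}.$$
*If in addition $\int_0^vb=\infty$, then $Y_u\to z_i$ as $u\to0$.*

*Proof.* By (7), $Y_u+B_u$ is locally absolutely continuous with derivative $-s_u(Y_u)$. On $\mathcal B_v$, replacing $s_u(Y_u)$ by $s_u(Y_u+B_u)$ costs at most $Cu^{-3/4}$. Let $r(u)=\|Y_u+B_u-z_i\|$. As long as $r(u)\le0.26\,\delta_i$, Lemma 5 gives, for almost every $u$,
$$-r'(u)\le\frac{\|F_u(Y_u+B_u)-z_i\|-r(u)}u+Cu^{-3/4}\le-c_1b(u)r(u)+CNu^{-3/4}.$$
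Integrating down from $v$ gives
$$r(u)\le e^{-c_1\int_u^vb}\,r(v)+CNv^{1/4}.$$
Since $Nv^{1/4}\le c_*^{1/4}\delta_i$, the radius never reaches $0.26\,\delta_i$. This proves the first claim.

If $\int_0^vb=\infty$, integrate down from an arbitrary $v'<v$ instead. This gives $\limsup_{u\to0}r(u)\le CNv'^{1/4}$, and we let $v'\to0$. ∎

• **Proof of item 2.** Almost surely, $\mathcal B_v$ holds for all small $v$. By Lemma 6, a path that visits $B(z_i,\delta_i/4)$ at arbitrarily small $u$ converges to $z_i$. Convergence to $z_i$ has positive probability, because $Y_v$ has full support and is independent of $\mathcal B_v$.

It follows that $\tilde Q_u\big(U\setminus\bigcup_iB(z_i,\epsilon)\big)\to0$ as $u\to0$, for each $\epsilon>0$. Using (8) and letting $\epsilon\to0$ gives $\liminf_{t_0\to0}\mathsf{TV}(Q_{t_0},P)\ge P(U)$.

By disjointness, $\mathbb EP(U)=n\,\mathbb EP(B(z_1,\delta_1/4))$. The variable $P(B(z_1,\delta_1))$ is distributed as the minimum of $n-1$ independent uniforms, so $nP(B(z_1,\delta_1))$ converges in law to $\mathrm{Exp}(1)$. Since $p$ is continuous and positive, $P(B(z_1,\delta_1/4))/P(B(z_1,\delta_1))\to4^{-d}$ in probability. Fatou's lemma gives the last claim.

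• **Proof of item 1.** Since $p$ is bounded and has Gaussian tails, $N\le n^3$ with probability at least $1-C/n$. Work on this event, and let $v=\exp(n^{-30})-1$. Then $v\le u_*$, and the additive term in Lemma 6 is at most $\delta_i/(4n)$.

Put $\Lambda_1=\min\{1,\Lambda(0,n^{-30})\}$ and choose $u\in(0,v)$ with $\int_u^vb\ge\Lambda_1/2$. Let $\vartheta=e^{-c_1\Lambda_1/2}+1/n$. If $\vartheta\ge1$, then $\Lambda_1\le C/n$ and there is nothing to prove.

Otherwise let $U'=\bigcup_iB(z_i,\vartheta\delta_i/4)\subset U$. Lemma 6 gives $\tilde Q_u(U')\ge\tilde Q_v(U)-Cv$. Hence
$$\mathsf{TV}(\tilde Q_u,P)+\mathsf{TV}(\tilde Q_v,P)\ge P(U\setminus U')-Cv.$$
Each index $i$ satisfies $\|z_i\|\le1$ and $n^{-1/d}\le\delta_i\le1$ with probability at least $c$. By (5), each such index contributes at least $c(1-\vartheta)/n$ to $P(U\setminus U')$. Taking expectations and using (8),
$$2\mathcal R_n\ge c(1-\vartheta)-C/n\ge c\Lambda_1-C/n.\qquad∎$$

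### C.2 Proof of Theorem 3

• **Construction.** Choose a smooth $\varphi$ with $\varphi=0$ near $0$, $\varphi(r)=r$ for $r\ge1/2$, and $0\le\varphi'\le(1+\gamma)/2$. Interpolate the map $y\mapsto\varphi(\|y\|)y/\|y\|$ on a fine regular triangulation. This gives a $\gamma$-Lipschitz piecewise linear map $\Psi$ that vanishes on $B(0,c)$ and is the identity outside $B(0,1)$. Every continuous piecewise linear map with finitely many pieces is a ReLU network (Arora et al., 2018, Theorem 2.1), so $\Psi$ is one.

Let $\varrho=n^{-1/d}$ and $\varrho_i=\min\{\varrho,\delta_i/2\}$, and set
$$\Gamma(y)=y+\sum_i\varrho_i\,(\Psi-\mathrm{id})\big((y-z_i)/\varrho_i\big).$$
The summands vanish outside disjoint balls. So $\Gamma$ is $\gamma$-Lipschitz, equals $z_i$ on $B(z_i,c\varrho_i)$, and satisfies $\|\Gamma(y)-y\|\le C\varrho$.

Let $R=C\sqrt{\log n}$, and work on the event $\max_i\|z_i\|\le R$, which has probability at least $1-1/n$. Let $f^\circ(y,t)$ be $\Gamma(y)$ clipped coordinatewise at level $R\min\{1,(2-t)_+\}$. By homogeneity of the ReLU, the scaling by $\varrho_i$ changes only biases. Thus $f^\circ$ has depth $O(1)$ and $O(n)$ parameters of magnitude $O(R)$. It is bounded by $\sqrt dR$ and is $\sqrt dR$-Lipschitz in time. So $(A,f^\circ)\in\mathcal S_{\rm NN}$.

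• **Its excess loss.** Let $\hat g=y+h\nabla\log\hat p_t$ be the empirical denoiser, which takes values in $\alpha\mathcal K$. By (2), the loss of $(A,f^\circ)$ exceeds the unconstrained minimum by
$$\mathcal E=\int_{t_0}^Th^{-2}\|f^\circ-\hat g\|^2_{L^2(\hat P_t)}\,dt,$$
and the integrand is at most $h^{-2}\hat\ell_t(f^\circ)$. For $t\le1$, clipping does not increase distances to points of $\alpha\mathcal K$. We show that $\mathcal E$, restricted to the event above, has mean at most $C$.

*Times $t\le\varrho^2$.* The point $y=\alpha z_i+\sqrt h\,\xi$ satisfies $\|y-z_i\|\le\sqrt t(1+\|\xi\|)$. Hence
$$\|\Gamma(y)-\alpha z_i\|\le\gamma\sqrt t\,(1+\|\xi\|)\,\mathbf 1\{\sqrt t(1+\|\xi\|)>c\varrho_i\}+tR.$$
This range contributes at most $\frac Cn\sum_i(1+\log(\varrho/\varrho_i))$. Its mean is bounded, because $\mathbb P(\delta_i\le r)\le Cnr^d$.

*Times $\varrho^2\le t\le1$.* Here $\|\Gamma-\hat g\|\le C\varrho+h\|\nabla\log\hat p_t\|$, and $\int_{\varrho^2}^1\varrho^2h^{-2}dt\le C$. Let $m_2=1+\frac1n\sum_i\|z_i\|^2$. Applying (4) with $P_t=\mathsf N(0,I)$ gives
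$$\int_{\varrho^2}^1\|\nabla\log\hat p_t\|^2_{L^2(\hat P_t)}dt\le4\,\mathsf{KL}\big(\hat P_{\varrho^2}\|\mathsf N(0,I)\big)+Cm_2\le4\int\hat p_{\varrho^2}^2+Cm_2.$$
The mean of the right side is at most $C+C/(n\varrho^d)\le C$.

*Times $t\ge1$.* We have $\|f^\circ\|\le\|y\|+C$, and $f^\circ=0$ for $t\ge2$. So this range contributes at most $Cm_2$.

• **Conclusion.** By Markov's inequality, $\mathcal E+m_2\le C$ with probability at least $0.9$. On this event, every near-minimizer has excess loss at most $C+1$. Applying (3) in $\mathbb R^D$, its output law $Q$ satisfies $\mathsf{KL}(\mu\|Q)\le C$, where $\mu$ is the ambient empirical marginal at time $t_0$.

The event $E$ in the theorem has $\mu(E)\ge1/2$, by Markov's inequality. The data processing inequality gives $\mu(E)\log(1/Q(E))\le C+\log2$, so $Q(E)\ge c$.

On $E$, the vector $(VO)^\top X$ lies in a union of $n$ balls of radius $\sqrt{2dt_0}$. This union has $P_{t_0}$-mass at most $Cnt_0^{d/2}$, which is below $c/2$ when $c'$ is small. ∎
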